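# Joint Semiparametric M-Estimation with Indicator Criteria over Convex Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the estimator that maximizes a weighted sum of indicators, such as the maximum score criterion, jointly over a real parameter $\theta$ and a nuisance function lying inside the indicators. The parameter set is any uniformly bounded convex class that approximately contains a segment in the least favourable direction. The weights are bounded and the index has a smooth conditional density. We prove that $\widehat\theta-\theta_0=O_P(n^{-1/3})$ as soon as the usual empirical process bound gives the rate $o(n^{-1/6})$ for the whole index function. Under the same conditions we compare the estimator with its counterpart in the one-parameter least favourable submodel. Its asymptotic tails are bounded using the exact exponent of Chernoff's distribution for that submodel. The profile criterion ratio is asymptotically dominated, in the increasing convex order, by the maximum of a Brownian motion minus a parabola. Neither bound depends on the size of the nuisance class, and their constants cannot be improved in general. The results apply to binary choice models with a monotone component, a Hölder component, or $o(n^{1/2}/\log n)$ sieve terms or regressors.

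**Key Words:** Chernoff's distribution; Convex order; Cube root asymptotics; Maximum score; Nuisance parameter; Profile criterion; Shape constraints; Stein's method.

## 1 Introduction

Suppose that $Z_i=(\xi_i,S_i,X_i)$, $i=1,\dots,n$, are independent and identically distributed, and that a real parameter $\theta$ and a function $h$ are estimated by maximizing

$$M_n(\theta,h)=\frac1n\sum_{i=1}^n \xi_i\, I\big(S_i+\theta D(X_i)+h(X_i)\ge 0\big),\tag{1}$$

where $D$ is known. For $\xi=2Y-1$ this is the criterion of Manski (1975) in a partially linear binary choice model. Other weights lead to classification with missing labels and to mode regression. When $h$ is known or has fixed dimension, the maximizer converges at the rate $n^{-1/3}$ (Kim and Pollard, 1990). An unknown function is usually estimated more slowly. The question is whether the estimator of $\theta$ inherits the slower rate.

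Delsol and Van Keilegom (2020) ask this question for general non-smooth criteria. They distinguish joint maximization from two-step estimation, and develop a theory for the latter. Their conditions (B2) and (C3) control the increments of the empirical process in $\theta$, uniformly over $h$ near $h_0$, and they verify them for a nuisance function that multiplies the indicator. For the partially linear binary choice model, where $h$ lies inside the indicator, they expect a kernel-based estimator to have the cube root rate but give no proof. Uniformity in $h$ is costly there. For a sieve of dimension $k$, the usual maximal inequalities lead only to the rate $(k/n)^{1/3}$, up to logarithms.

Other work meets the same obstacle. Chen, Lee and Sung (2014) and Seo and Otsu (2018, Theorem 2) retain the parametric limit when the nuisance estimator converges faster than the cube root rate. Mammen and Tsybakov (1999) and Mukherjee, Banerjee and Ritov (2021) bound the error of the entire decision boundary, and the latter authors leave inference open. Krief (2014) changes the estimator by smoothing the indicators, following Horowitz (1992). For smooth likelihoods, Murphy and Van der Vaart (2000) show that the profile criterion behaves like the criterion of a least favourable submodel. Their argument uses score functions, which (1) does not have.

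This paper gives a counterpart of that principle for the joint maximizer of (1). The counterpart consists of inequalities. Let $\sigma\mathbb B(y)-Vy^2/2$ be the limit process of the least favourable submodel, where $\mathbb B$ is a two-sided standard Brownian motion. We assume bounded weights, a smooth index density, a bounded convex class in which the least favourable direction is approximately feasible, and a nonparametric rate $o(n^{-1/6})$. We then prove that

$$\limsup_{n\to\infty}P\big(n^{1/3}|\widehat\theta-\theta_0|\ge y\big)\le 2\exp\Big(-\frac{V^2y^3}{6\sigma^2}\Big),$$

and that the normalized profile criterion ratio is asymptotically dominated by $\sup_y\{\sigma\mathbb B(y)-Vy^2/2\}$ in the increasing convex order. The maximization need not split into independent local problems, and the indicators need not form a Donsker class. We do not derive a limit distribution, and Section 5.4 shows that $V$ and $\sigma$ do not determine one. Nor do we treat the kernel estimator of Delsol and Van Keilegom.

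The proofs rest on one observation. However large the class is, the maximum of $nM_n$ is a monotone function of each single $S_i$, with total variation at most $|\xi_i|$. We express a change in $\theta$ as a small displacement of all the $S_i$, and integrate by parts in one observation at a time. The size of the class then enters only a remainder term, which has to be $o(n^{-1/3})$ rather than $o(n^{-2/3})$.

The resulting formula is an identity of Stein type. Deriving tail bounds from such identities is an idea we take from Chatterjee (2007). Our comparison with Brownian motion uses the smooth maximum interpolation of Chatterjee (2005), which Nourdin, Peccati and Viens (2014) extended to non-Gaussian fields. Our contribution is the identity for profile criteria, together with sharp bounds on its variance term that do not involve the class.

Section 2 fixes the notation. Section 3 treats the rate of convergence, Section 4 the two distributional bounds, and Section 5 the examples. All theorems are proved in the Appendix.

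## 2 Notations and definitions

The variables $\xi$ and $S$ are real, and $X$ takes values in an arbitrary measurable space. The pair $(\theta,h)$ ranges over a **convex** set $\mathcal C_n$. The true value $(\theta_0,h_0)$ need not belong to $\mathcal C_n$, which allows for sieves. If there are several Euclidean parameters, all but the one of interest are absorbed in $h$. Define

$$T=S+\theta_0D(X)+h_0(X),\qquad f_{\theta,h}=(\theta-\theta_0)D+h-h_0,\qquad \mathcal F_n=\{f_{\theta,h}:(\theta,h)\in\mathcal C_n\}.$$

For a function $f$ of $x$ we write

$$M_n(f)=\frac1n\sum_{i=1}^n\xi_iI(T_i+f(X_i)\ge0),\qquad M(f)=EM_n(f),\qquad \|f\|^2=Ef^2(X).$$

The estimator is a random element $(\widehat\theta,\widehat h)$ of $\mathcal C_n$. We put $\widehat f=f_{\widehat\theta,\widehat h}$ and measure its optimization error by

$$\Delta_n=n^{2/3}\Big\{\sup_{f\in\mathcal F_n}M_n(f)-M_n(\widehat f)\Big\}.$$

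No rule for choosing among maximizers is imposed.

The estimator and all suprema are taken to be measurable. We suppose that every element of $\mathcal F_n$ is the pointwise limit of a sequence from a fixed countable subset of $\mathcal F_n$. The law of $Z$ may depend on $n$, but the positive constants $B$, $L$ and $\epsilon$ below may not. The letter $C$ denotes constants that do not depend on $n$.

## 3 Rate of convergence

We work under five assumptions.

**(A1)** $|\xi|\le L$, and $\sup_x|f(x)|\le B$ for all $f\in\mathcal F_n$. Given $(\xi,X)$, the variable $T$ has a Lebesgue density $p(t|\xi,X)$. On $J=[-2B,2B]$ this density is absolutely continuous and $|\partial p/\partial t|\le Lp$.

**(A2)** Let $q(t,x)=E[\xi\, p(t|\xi,X)\mid X=x]$. There is a function $a$ with $|a|\le L$ such that
$$|q(t,x)-q(0,x)-a(x)t|\le Lt^2,\qquad t\in J.$$
Moreover, $E[q(0,X)f(X)]=0$ for all $f\in\mathcal F_n$.

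**(A3)** There is a function $v$ with $|v|\le L$ such that
$$V_n:=E[a(X)v^2(X)]\to V>0,\qquad E\big[\xi^2|v(X)|\,p(0|\xi,X)\big]\to\sigma^2>0,$$
and $E[a(X)v(X)f_{\theta,h}(X)]=V_n(\theta-\theta_0)$ for all $(\theta,h)\in\mathcal C_n$.

**(A4)** There are points $(\theta_0\pm\epsilon,h^\pm)\in\mathcal C_n$ whose functions $f^\pm=f_{\theta_0\pm\epsilon,h^\pm}$ satisfy $\|f^\pm\mp\epsilon v\|\le\eta_n$, where $\eta_n\to0$.

For real $s$, define the affine maps
$$A_s^\pm f=f\pm\frac s\epsilon\,(f^\pm-f).$$

**(A5)** $\Delta_n=O_P(1)$, and there is a sequence $\delta_n\to0$ with $n^{1/3}\delta_n\to\infty$ such that $P(\|\widehat f\|\le\delta_n)\to1$ and, for both signs,
$$\sup_{|s|\le\delta_n}E\sup_{f\in\mathcal F_n,\ \|f\|\le3\delta_n}(M_n-M)(A_s^\pm f)=O(\delta_n^2).$$

**Remark 1**

(i) Assumptions (A1) and (A2) require smoothness in $t$ only. For $|f|\le2B$,
$$M(f)-M(0)=E\int_{-f(X)}^0q(t,X)\,dt.\tag{2}$$
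The last part of (A2) is therefore the first order condition at the true value. In a correctly specified model $q(0,x)=0$, and it holds automatically.

(ii) Typically $v=D-\mu$, where $\mu$ is the projection of $D$, with weight $a$, on a linear space containing the nuisance functions. Then $\{sv\}$ is the least favourable submodel. Assumption (A4) concerns the true value only. The estimator may lie on the boundary of $\mathcal C_n$, as shape-constrained estimators do.

(iii) Assumption (A5) is essentially the inequality by which a nonparametric rate $\delta_n$ is usually proved. It contains no equicontinuity requirement in $\theta$. Proposition 4 gives primitive conditions.

Put $\rho_n=\delta_n(\delta_n+\eta_n)$. The first result shows that the nonparametric error affects $\widehat\theta$ only at second order.

**Theorem 1** *Under (A1)–(A5),*
$$\widehat\theta-\theta_0=O_P\big(n^{-1/3}+\rho_n\big).$$

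## 4 Bounds on the asymptotic distribution

We add two assumptions.

**(B1)** $\rho_n=o(n^{-1/3})$.

**(B2)** $\Delta_n=o_P(1)$.

Define the profile criterion ratio and its one-parameter benchmark by

$$R_n=n^{2/3}\Big\{\sup_{(\theta,h)\in\mathcal C_n}M_n(\theta,h)-\sup_{h:(\theta_0,h)\in\mathcal C_n}M_n(\theta_0,h)\Big\},\qquad R=\sup_{y\in\mathbb R}\Big\{\sigma\mathbb B(y)-\frac{Vy^2}2\Big\}.$$

For $0<\alpha<1$, let $r_\alpha$ be the $(1-\alpha)$-quantile of $R$, and put $c_\alpha=r_\alpha+\alpha^{-1}E(R-r_\alpha)_+$. This is the mean of the upper $\alpha$-tail of $R$.

**Remark 2**

(i) Assumption (B1) holds when $\delta_n$ and $\eta_n$ are $o(n^{-1/6})$.

(ii) The maximizer of $\sigma\mathbb B(y)-Vy^2/2$ is $(2\sigma/V)^{2/3}$ times a Chernoff variable. The logarithm of the Chernoff tail probability at $z$ is equivalent to $-2z^3/3$ as $z\to\infty$ (Groeneboom, 1989). The exponent in Theorem 2 is thus exactly that of the least favourable submodel.

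(iii) By scaling, $R$ is distributed as $(2\sigma^4/V)^{1/3}\sup_y\{\mathbb B(y)-y^2\}$. The law of the last supremum is known (Janson, Louchard and Martin-Löf, 2010).

**Theorem 2** *Under (A1)–(A5), (B1) and (B2), for every $y>0$ and each sign,*
$$\limsup_{n\to\infty}P\big(\pm n^{1/3}(\widehat\theta-\theta_0)\ge y\big)\le\exp\Big(-\frac{V^2y^3}{6\sigma^2}\Big).$$

**Theorem 3** *Under the same assumptions, $R_n=O_P(1)$, and every subsequential limit in distribution $R_*$ of $R_n$ satisfies*
$$E\psi(R_*)\le E\psi(R)\quad\text{for all nondecreasing convex }\psi:[0,\infty)\to\mathbb R.$$
*If $\widehat c_\alpha\to c_\alpha$ in probability, then $\limsup_nP(R_n>\widehat c_\alpha)\le\alpha$.*

Consequently, the values of $\theta$ at which the profile criterion is within $n^{-2/3}\widehat c_\alpha$ of its maximum form a confidence set with asymptotic coverage at least $1-\alpha$. No resampling is needed. The critical value requires consistent estimators of the two numbers $V$ and $\sigma$, whose construction we do not study here.

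## 5 Examples

The following result reduces (A5) and (B1) to familiar conditions.

**Proposition 4** *Assume (A1)–(A4) and $\Delta_n=O_P(1)$. Suppose that, for some $c>0$,*
$$M(0)-M(f)\ge c\|f\|^2,\qquad f\in\mathcal F_n.\tag{3}$$
*Then (A5) and (B1) hold for a suitable $\delta_n$ in each of the following cases.*

*(i) $\eta_n=0$, and $\log N_{[\,]}(t,\mathcal F_n,L_1(P))\le Ct^{-\nu}$ for $0<t\le1$ and some $\nu<2$.*

*(ii) $\mathcal F_n$ lies in a linear space of dimension $k_n=o(n^{1/2}/\log n)$, and $\eta_n=o(n^{-1/6})$. In this case $\|\widehat f\|=O_P\big((k_n\log n/n)^{1/3}+\eta_n\big)$.*

In the examples, $\widehat f$ is an exact maximizer. One exists because $M_n$ takes finitely many values.

### 5.1 Partially linear binary choice model

Let $X=(D,U)$, with $D$ bounded and $U\in[0,1]^d$, and let

$$Y=I\big(S+\theta_0D+h_0(U)-\varepsilon\ge0\big),$$

where $\varepsilon$ has median zero given $(S,X)$. Take $\xi=2Y-1$ and $\mathcal C_n=\Theta\times\mathcal H_n$. Here $\Theta$ is a compact interval with $\theta_0$ in its interior, and $\mathcal H_n$ is a uniformly bounded convex class of functions of $U$.

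Let $g(t|x)$ be the density of $T$ given $X=x$, and let $F(t,x)=P(Y=1|T=t,X=x)$, with $F(0,x)=1/2$. Assume the following on $J$, uniformly in $x$: the density $g$ is Lipschitz in $t$ and bounded away from zero, $F$ is bounded away from zero and one, and $\partial F/\partial t$ is Lipschitz in $t$ and bounded below by a positive constant.

Bayes' formula gives (A1). Since $q=(2F-1)g$, assumption (A2) holds with $a(x)=2g(0|x)\,\partial_tF(0,x)$. Since $q(t,x)/t$ is bounded below by a positive constant, (3) follows from (2). If $D$ is not a function of $U$, then (A3) holds with

$$v=D-\mu(U),\qquad \mu(U)=\frac{E[a(X)D\mid U]}{E[a(X)\mid U]}.$$

Assumption (A4) holds if $h_0\mp\epsilon\mu$ belong to $\mathcal H_n$, or can be approximated in it, for some small $\epsilon$. Hence $\widehat\theta-\theta_0=O_P(n^{-1/3})$, and Theorems 2 and 3 apply, in each of the following cases.

(a) *Monotone functions.* Let $d=1$, and let $\mathcal H_n$ consist of all nondecreasing functions bounded by $B_0>\sup|h_0|$. Assume that $h_0$ has a derivative bounded below by a positive constant, and that $\mu$ is Lipschitz. Proposition 4(i) applies with $\nu=1$ (Van der Vaart and Wellner, 1996, Theorem 2.7.5). This estimator has no smoothing parameter.

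(b) *Hölder balls.* Let $\mathcal H_n$ be a fixed ball of $C^\gamma([0,1]^d)$ with $\gamma>d/2$. Assume that $h_0$ is an interior point and that $\mu\in C^\gamma$. Proposition 4(i) applies with $\nu=d/\gamma$ (ibid., Corollary 2.7.2).

(c) *Splines.* Assume $h_0,\mu\in C^\gamma$ with $\gamma>d/3$. Let $\mathcal H_n$ consist of the tensor product splines of a fixed order exceeding $\gamma$, with equally spaced knots, that are bounded by $B_0>\sup|h_0|$. Take the dimension $k_n$ of order $(n/\log n)^{d/(3\gamma+d)}$. Then $\eta_n=O(k_n^{-\gamma/d})$ and Proposition 4(ii) applies. This dimension balances the two terms in the bound on $\|\widehat f\|$, so no undersmoothing is needed.

In case (a), and in case (b) with $\gamma\le d$, the indicator classes are in general not Donsker (Dudley, 1982).

### 5.2 Binary choice model with many regressors

Keep the conditions on $g$ and $F$, uniformly in $n$, but let $U$ have dimension $k_n=o(n^{1/2}/\log n)$ and let $h_0$ be linear. Let $\mathcal H_n$ consist of the linear functions bounded by $B_0$ on the support of $U$, and assume $\sup|h_0|\le B_0/2$. Now $\mu$ is the least squares projection of $D$ on $U$ with weight $a$.

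If $\mu$ is uniformly bounded and the two limits in (A3) exist and are positive, then (A4) holds with $\eta_n=0$, and Proposition 4(ii) applies. A given coefficient is therefore estimated at the rate $n^{-1/3}$, and Theorem 3 gives a confidence set for it. No sparsity, symmetry or normality of the design is required.

### 5.3 Missing labels and mode regression

In Section 5.1, suppose that $Y$ is observed only when $O=1$, where $P(O=1|S,X,Y)=\pi_0(U)$. Let $\widehat\pi$ be computed from an independent sample and converge uniformly to $\pi_0$ almost surely, with both functions bounded away from zero. Take $\xi=O(2Y-1)/\widehat\pi(U)$ and condition on the auxiliary sample. The function $q$ is multiplied by $\pi_0/\widehat\pi$, and $v$ is unchanged. The conclusions of Section 5.1 therefore persist, with the new value of $\sigma$, however slowly $\widehat\pi$ converges.

Next let $Y=\theta_0D+h_0(U)+\varepsilon$. The mode regression criterion of Lee (1989) is the proportion of observations with $-1<Y-\theta D-h(U)\le1$. If $B<1/2$, it equals $M_n(f)$ up to a term free of $f$, with $\xi=2I(\varepsilon>0)-1$ and $T=\xi-\varepsilon$. Our proofs never use that $\xi$ and $T$ are observed, so the theorems apply whenever their assumptions hold for these variables.

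### 5.4 Sharpness

Let $T=S$ be uniform on $[-3,3]$, and let $\xi=\pm1$ with $E(\xi|T)=T/4$. Let $X$ be uniform on $\{-1,1\}^k$ and independent of $(\xi,T)$. Take $\mathcal F_n=\{\vartheta^\top x:\sum_j|\vartheta_j|\le1\}$, with $\theta=\vartheta_1$ and $\theta_0=0$. All our assumptions hold when $k=o(n^{1/2}/\log n)$, with $v(x)=x_1$, $V=1/24$ and $\sigma^2=1/6$.

For $k=1$, the theorem of Kim and Pollard (1990) shows that $n^{1/3}\widehat\theta$ converges in distribution to the maximizer of $\sigma\mathbb B(y)-Vy^2/2$, and $R_n$ to $R$. So Theorem 3 holds with equality, and the constant $1/6$ in Theorem 2 cannot be increased.

Now let $k/\log^2n\to\infty$, and select the maximizer after a uniformly random relabelling of the coordinates. Then $\widehat\vartheta$ is exchangeable, so $E[\widehat\theta^2I(\|\widehat f\|\le r)]\le r^2/k$ for every $r$. Proposition 4(ii) yields

$$\widehat\theta=O_P\big(n^{-1/3}k^{-1/6}(\log n)^{1/3}\big)=o_P(n^{-1/3}).$$

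The same $V$ and $\sigma$ thus allow both a Chernoff limit and a degenerate one. The acceleration resembles the effect of averaging subsample estimators found by Shi, Lu and Song (2018) and Banerjee, Durot and Sen (2019).

Finally, the exponent $1/6$ in Remark 2(i) cannot be lowered under our assumptions. Take $k=1$, keep $T$ and $X$ independent, and let $E(\xi|T,X)=(T+XT^2/4)/8$. Let $\mathcal F_n=\{\theta x+\eta_n:|\theta|\le1/2\}$ with $\eta_n\downarrow0$. By (2), $M$ is an increasing affine function of $-\theta^2/2+(\theta^3+3\theta\eta_n^2)/12$. This function is uniformly strongly concave, and its maximizer is equivalent to $\eta_n^2/4$. The standard one-parameter rate argument gives $\widehat\theta=(1+o(1))\eta_n^2/4+O_P(n^{-1/3})$. An approximation error with $n^{1/6}\eta_n\to\infty$ therefore destroys the cube root rate.

## Appendix: Proofs

Throughout, $n$ is sufficiently large. For $f=f_{\theta,h}$ write $u(f)=\theta-\theta_0$. By (A3), $u(f)=E[avf]/V_n$, so $u$ extends to a linear functional with $|u(f)|\le C\|f\|$.

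The proofs of the theorems use Lemmas 5 and 6, which are proved independently at the end, and the following construction. Lemma 5 provides a finite nonrandom set $\mathcal F_n'\subset\mathcal F_n$. With probability tending to one it contains an element $\widetilde f$ with $M_n(\widetilde f)=M_n(\widehat f)$ and $\|\widetilde f-\widehat f\|\le1/n$.

Fix a sign and put $w=\pm f^\pm/\epsilon$ and $\kappa=\mp1/\epsilon$. Then

$$A_sf:=A_s^\pm f=(1+\kappa s)f+sw,\qquad u(w)=1,\qquad |w|\le B/\epsilon,\qquad \|w-v\|\le\eta_n/\epsilon.$$

Assumption (A1) implies that $p$ is bounded on $J$ by a constant. Hence

$$E\big[\xi^2|w(X)|\,p(0|\xi,X)\big]\to\sigma^2.\tag{4}$$

Let $\mathcal G$ be a nonempty nonrandom subset of $\{f\in\mathcal F_n:\|f\|\le3\delta_n\}$ with at most $|\mathcal F_n'|$ elements. Let $K$ be a continuously differentiable distribution function concentrated on $[-b,b]$, where $b=n^{-4}/|\mathcal F_n'|$. For $|s|\le\delta_n$ define

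$$m_s(Z,f)=\xi\,K\Big(\frac{T+A_sf(X)}{1+\kappa s}\Big),\qquad H(s)=\max_{f\in\mathcal G}\sum_{i=1}^nm_s(Z_i,f).$$

The smoothing serves only to make $H$ Lipschitz. For any given collection of at most $2|\mathcal F'_n|$ pairs $(s,f)$, a union bound gives

$$P\Big(\sum_im_s(Z_i,f)\ne nM_n(A_sf)\text{ for one of these pairs}\Big)\le Cn^{-3}.\tag{5}$$

A superscript $\circ$ marks a quantity computed with the term $i=1$ omitted, all normalizing factors being unchanged. By Lemma 6(a),

$$H(s)-H^\circ(s)=\xi_1G_s(T_1),\tag{6}$$

where $G_s$ is a random continuous distribution function that does not involve $T_1$. We abbreviate $p_1(t)=p(t|\xi_1,X_1)$ and $w_1=w(X_1)$.

**Proof of Theorem 1.** Replacing $(D,\theta,v)$ by $(-D,-\theta,-v)$ and interchanging $f^+$ and $f^-$ preserves the assumptions. It is therefore enough to treat the left tail.

Let $x=x_n$ satisfy $\liminf n^{1/3}x>0$ and $x=o(\delta_n)$. Use the sign $+$ and the class

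$$\mathcal G=\{f\in\mathcal F_n':\|f\|\le2\delta_n,\ u(f)\le-x\}.$$

We shall bound $P(\widetilde f\in\mathcal G)$, so we may suppose that $\mathcal G$ is nonempty. Define

$$W=\frac V3+\frac1{nx^3}\int_0^x\{H(0)-H(s)\}\,ds=\frac V3-\frac1{nx^3}\int_0^x(x-s)H'(s)\,ds.$$

By convexity, $A_s^+f\in\mathcal F_n$ for $f\in\mathcal F_n$ and $0\le s\le x$. Hence $M_n(A_s^+f)\le M_n(\widehat f)+n^{-2/3}\Delta_n$. By (5), replacing $H(s)$ with $n\max_{\mathcal G}M_n(A_s^+f)$ causes an expected absolute error $O(n^{-2})$, uniformly in $s$. It follows that

$$W\ge\frac V3-\frac{\Delta_n}{(n^{1/3}x)^2}-o_P(1)\qquad\text{on }\{\widetilde f\in\mathcal G\}.\tag{7}$$

Let $\varphi\ge0$ be nondecreasing, with $\varphi$, $\varphi'$ and $\varphi''$ bounded. We claim that

$$E[W\varphi(W)]\le\frac{\sigma^2}{3nx^3}E\varphi'(W)+C\frac{\rho_n}x+o(1),\tag{8}$$

where $C$ and the $o(1)$ term depend on $\varphi$ only through these three bounds, and $C$ does not depend on the sequence $x$.

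Put $\overline G(t)=\int_0^xG_s(t)\,ds$ and $N(t)=xG_0(t)-\overline G(t)$. By (6), $W-W^\circ=\xi_1N(T_1)/(nx^3)$, which is bounded in absolute value by $L/(nx^2)=o(1)$. Hence $\varphi(W)-\varphi(W^\circ)=\xi_1\Gamma(T_1)$, where

$$\Gamma(t)=\frac{\varphi'(W^\circ)N(t)}{nx^3}+O\big((nx^2)^{-2}\big),\qquad|\Gamma|\le\frac C{nx^2}.$$

Apply Lemma 6(b) with $\Phi=\varphi(W)$, multiply by $-(x-s)/x^3$, and integrate over $[0,x]$. Every $f\in\mathcal G$ satisfies $u(f)+s\le-(x-s)$, and $\varphi\ge0$. Therefore

$$
\begin{aligned}
E[W\varphi(W)]\le{}&\frac V3E\varphi(W)-\frac{V_n}3E\varphi(W^\circ)+\frac1{nx^6}E\big[\varphi'(W^\circ)\,\xi_1^2p_1(0)\,\Xi\big]\\
&+C\Big(\frac{\rho_n}x+\frac{\delta_n}{nx^3}+\frac1{n^2x^5}\Big),
\end{aligned}\tag{9}
$$

where

$$\Xi=-w_1\int_0^x(x-s)\int N(t)\,dG_s(t)\,ds.$$

We now bound $\Xi$ pathwise. If $w_1\ge0$, then $-w_1N\le|w_1|\overline G$. If $w_1<0$, then $-w_1N\le|w_1|(x-\overline G)$. The measure $dG_s(t)\,ds$ has marginals $ds$ on $[0,x]$ and $d\overline G(t)$. Since $\overline G$ increases continuously from $0$ to $x$,

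$$\int\overline G^2\,d\overline G=\int(x-\overline G)^2\,d\overline G=\int_0^x(x-s)^2\,ds=\frac{x^3}3.$$

The Cauchy–Schwarz inequality gives $\Xi\le|w_1|x^3/3$ in both cases. Insert this in (9), and use (4), the independence of $W^\circ$ and $Z_1$, and the bound on $|W-W^\circ|$. This proves (8).

Now take $x=A(n^{-1/3}+\rho_n)$ for a constant $A\ge1$. Choose $\varphi$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[V/6,\infty)$. Then (8) gives $\limsup P(W\ge V/6)\le C/A$. Since $|u(\widetilde f)-u(\widehat f)|\le C/n$, it follows from (7) that

$$\limsup_nP(\widehat\theta-\theta_0\le-2x)\le\frac CA+\limsup_nP(\Delta_n>A^2V/12).$$

The right-hand side tends to zero as $A\to\infty$. □

**Proof of Theorem 2.** Again it suffices to treat the left tail. In the preceding construction take $x=yn^{-1/3}-n^{-1/2}$, and put $\tau=\sigma^2/(3y^3)$. By (B1), inequality (8) becomes

$$E[W\varphi(W)]\le\tau E\varphi'(W)+o(1).$$

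For $A>0$ let $\psi_A(z)=A\log(1+e^z/A)$. Its first three derivatives are bounded, $0\le\psi_A''\le\psi_A'\le\psi_A$, and $\psi_A(0)\le1$. Moreover, $\psi_A(z)\to e^z$ as $A\to\infty$.

Put $\ell_n(\lambda)=E\psi_A(\lambda W)$. The choice $\varphi(z)=\psi_A'(\lambda z)$ gives

$$\ell_n'(\lambda)\le\tau\lambda\,\ell_n(\lambda)+o(1),$$

uniformly on bounded subsets of $[0,\infty)$. By Gronwall's inequality, $\ell_n(\lambda)\le e^{\tau\lambda^2/2}+o(1)$.

For $0<c<V/3$, Markov's inequality, (7) and (B2) now yield

$$\limsup_nP\big(n^{1/3}(\widehat\theta-\theta_0)\le-y\big)\le\limsup_nP(W\ge c)\le\frac{e^{\tau\lambda^2/2}}{\psi_A(\lambda c)}.$$

Take $\lambda=c/\tau$, let $A\to\infty$, and then let $c\uparrow V/3$. The bound tends to $\exp\{-V^2/(18\tau)\}=\exp\{-V^2y^3/(6\sigma^2)\}$. □

**Proof of Theorem 3.**

*Step 1: reduction to a finite maximum.* Fix $A>0$. Consider any $f\in\mathcal F_n'$ with $\|f\|\le2\delta_n$ and $|u(f)|\le An^{-1/3}$. Put $s=u(f)$ and define

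$$g_f=\frac{\epsilon f+|s|f^-}{\epsilon+|s|}\ \text{ if }s\ge0,\qquad g_f=\frac{\epsilon f+|s|f^+}{\epsilon+|s|}\ \text{ if }s<0.$$

Then $g_f\in\mathcal F_n$, $u(g_f)=0$ and $\|g_f\|\le3\delta_n$. Moreover, $f=A_s^-g_f$ in the first case and $f=A_s^+g_f$ in the second.

Let $\mathcal G$ be the set of these $g_f$. By Theorem 1 it is nonempty when $A$ and $n$ are large. Define $H(s)$ using the sign $-$ for $s\ge0$ and the sign $+$ for $s<0$. The two constructions agree at $s=0$.

Let $E_n=\{|\widehat\theta-\theta_0|\le An^{-1/3}/2\}$. Apply (5) to the pairs $(u(f),g_f)$ and $(0,g_f)$. Together with (B2), this shows that on $E_n$,

$$R_n\le n^{-1/3}\sup_{|s|\le An^{-1/3}}\{H(s)-H(0)\}+o_P(1).$$

Put $s_j=j/n$ and $y_j=n^{1/3}s_j$ for $|j|\le\lceil An^{2/3}\rceil$, and define

$$Q_j=n^{-1/3}\{H(s_j)-H(0)\}+Vy_j^2/2.$$

By Lemma 6(c), the largest oscillation of $H$ between consecutive grid points is $O_P(n^{2/9})=o_P(n^{1/3})$. Therefore

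$$R_n\le\max_j\{Q_j-Vy_j^2/2\}+o_P(1)\qquad\text{on }E_n.\tag{10}$$

*Step 2: a pathwise inequality.* Fix $c\ge0$ and $\zeta>0$, and put $\beta=\log^2n$. Define

$$\psi(z)=\zeta\log\big(1+e^{(z-c)/\zeta}\big),\qquad\Psi(\mathbf z)=\psi\Big(\frac1\beta\log\sum_je^{\beta(z_j-Vy_j^2/2)}\Big).$$

Then $0\le\psi''\le\psi'/\zeta$, and

$$0\le\Psi(\mathbf z)-\Big(\max_j\{z_j-Vy_j^2/2\}-c\Big)_+\le\zeta\log2+\frac C{\log n}.\tag{11}$$

For $k=1,2,3$, the $k$th derivatives of $\Psi$ in directions of supremum norm at most one are bounded by $C\beta^{k-1}$.

Let $\langle\cdot\rangle$, $\operatorname{var}$ and $\operatorname{cov}$ refer to the probability weights on $j$ proportional to $e^{\beta(z_j-Vy_j^2/2)}$. For vectors $\chi$ and $d$,

$$\partial_\chi\partial_d\Psi=\psi''\langle\chi\rangle\langle d\rangle+\beta\psi'\operatorname{cov}(\chi,d).$$

In particular $\partial_\chi^2\Psi\ge0$. Suppose that the entries of $\chi$ all lie in $\{0,1\}$ or all lie in $\{0,-1\}$. Suppose also that $|d_j|\le1$ and $|d_j-d_l|\le1$ for all $j,l$. The covariance is half the average of $(\chi_j-\chi_l)(d_j-d_l)$ over independent indices, and $|\chi_j-\chi_l|=(\chi_j-\chi_l)^2$. Hence $|\operatorname{cov}(\chi,d)|\le\operatorname{var}(\chi)$. Also

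$$|\langle\chi\rangle\langle d\rangle|\le|\langle\chi\rangle|=\langle\chi\rangle^2+\operatorname{var}(\chi).$$

Combining these bounds,

$$|\partial_\chi\partial_d\Psi|\le\Big(1+\frac1{\zeta\beta}\Big)\partial_\chi^2\Psi.\tag{12}$$

*Step 3: interpolation.* Let $\chi_y$ be the vector with entries $I(0<y<y_j)-I(y_j<y<0)$. It vanishes for $|y|>A+1$, and

$$Q=\int\chi_y\,\big\{n^{-2/3}H'(yn^{-1/3})+Vy\big\}\,dy.$$

Take $\mathbb B$ independent of the data. The vector $\mathbf B=(\mathbb B(y_j))_j$ has covariance matrix $\int\chi_y\chi_y^\top dy$. Fix $\bar\sigma>\sigma$ and put $Q_r=\sqrt r\,Q+\sqrt{1-r}\,\bar\sigma\mathbf B$. For $0<r<1$, Gaussian integration by parts gives

$$\frac d{dr}E\Psi(Q_r)=\frac1{2\sqrt r}\int\Big(E\big[\{n^{-2/3}H'(yn^{-1/3})+Vy\}\,\partial_{\chi_y}\Psi(Q_r)\big]-\sqrt r\,\bar\sigma^2E\partial^2_{\chi_y}\Psi(Q_r)\Big)dy.\tag{13}$$

We apply Lemma 6(b), conditionally on $\mathbb B$, with $s=yn^{-1/3}$ and $\Phi=\partial_{\chi_y}\Psi(Q_r)$. By (6),

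$$Q-Q^\circ=n^{-1/3}\xi_1d(T_1),\qquad d_j(t)=G_{s_j}(t)-G_0(t),$$

and $d(t)$ meets the conditions of (12). Thus $\Phi-\Phi^\circ=\xi_1\Gamma(T_1)$, where

$$\Gamma(t)=\sqrt r\,n^{-1/3}\partial_{\chi_y}\partial_{d(t)}\Psi(Q_r^\circ)+O(n^{-2/3}\beta^2),\qquad|\Gamma|\le Cn^{-1/3}\beta.$$

Since $u=0$ on $\mathcal G$, the lemma and (12) bound the first expectation in the integrand of (13) by

$$
\begin{aligned}
&y\,(VE\Phi-V_nE\Phi^\circ)+\sqrt r\Big(1+\frac1{\zeta\beta}\Big)E\big[\xi_1^2|w_1|p_1(0)\big]\,E\partial_{\chi_y}^2\Psi(Q_r^\circ)\\
&\qquad+C\big(n^{1/3}\rho_n+\delta_n\beta+n^{-1/3}\beta^2\big).
\end{aligned}
$$

The first term tends to zero. So does the last, because (B1) implies $\delta_n=o(n^{-1/6})$. By (4), the middle term is eventually at most $\sqrt r\,\bar\sigma^2E\partial_{\chi_y}^2\Psi(Q_r^\circ)$. Replacing $Q_r^\circ$ by $Q_r$ here costs $O(n^{-1/3}\beta^2)$.

The integrand in (13) is therefore at most $o(1)$, uniformly in $r$ and $y\neq 0$. Integration over $r$ gives

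$$E\Psi(Q)\le E\Psi(\bar\sigma\mathbf B)+o(1).\tag{14}$$

*Step 4: conclusion.* Let $\bar R$ be defined like $R$, with $\bar\sigma$ in place of $\sigma$. By (10), (11) and (14), for every $z>0$,

$$\limsup_nE\min\{(R_n-c)_+,z\}\le E(\bar R-c)_++\zeta\log2+z\limsup_nP(E_n^c).$$

Let $A\to\infty$, using Theorem 1. Then let $\zeta\downarrow0$ and $\bar\sigma\downarrow\sigma$. The left-hand side is thus at most $E(R-c)_+$, which is finite.

The case $c=0$ gives tightness. Letting $z\to\infty$ gives $E(R_*-c)_+\le E(R-c)_+$ for all $c\ge0$. Every nondecreasing convex function on $[0,\infty)$ is a constant plus a nonnegative mixture of the functions $(\cdot-c)_+$. This proves the first assertion.

Finally, for $0<t<c_\alpha-r_\alpha$, Markov's inequality gives

$$\limsup_nP(R_n>\widehat c_\alpha)\le\limsup_nP(R_n\ge c_\alpha-t)\le\frac{E(R-r_\alpha)_+}{c_\alpha-t-r_\alpha}.$$

The last ratio tends to $\alpha$ as $t\downarrow0$. □

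**Proof of Proposition 4.** Write $\mathbb G_n(f)=(M_n-M)(f)-(M_n-M)(0)$. The subtracted term has mean zero, so it does not affect the expectation in (A5). The midpoint $f^0=(f^++f^-)/2$ lies in $\mathcal F_n$, and $\|f^0\|\le\eta_n$. By (2), (A2) and (3),

$$c\|\widehat f\|^2\le\mathbb G_n(\widehat f)-\mathbb G_n(f^0)+C\eta_n^2+O_P(n^{-2/3}).\tag{15}$$

(i) We may assume $1<\nu<2$. For $|s|$ below a fixed small constant, the maps $A_s^\pm$ preserve order and send functions bounded by $B$ to functions bounded by $2B$. By (A1), the class $\{\xi I(T+A_s^\pm f(X)\ge0):f\in\mathcal F_n\}$ is then covered by $\exp(C2^{j\nu})$ uniformly bounded brackets of $L_1$-size $2^{-j}$.

Replace each function by its upper bracket at level $j_0$, and telescope through the upper brackets at the coarser levels. The differences at level $j$ are bounded and have variance at most $C2^{-j}$. Bernstein's inequality and a union bound give

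$$E\sup_{f\in\mathcal F_n}(M_n-M)(A_s^\pm f)\le 2^{-j_0}+C\sum_{j=0}^{j_0}\Big(\frac{2^{j(\nu-1)/2}}{\sqrt n}+\frac{2^{j\nu}}n\Big).$$

For $2^{j_0}$ of order $n^{1/(1+\nu)}$, the right-hand side is $O(n^{-1/(1+\nu)})$. Here $f^0=0$ almost everywhere, so $\sup_{\mathcal F_n}\mathbb G_n\ge0$. Markov's inequality and (15) give $\|\widehat f\|^2=O_P(n^{-1/(1+\nu)})$. Take $\delta_n^2=n^{-1/(1+\nu)}\log n$.

(ii) We use Proposition 2.1 of Giné and Guillou (2001) in the following form. Suppose that a uniformly bounded class has $L_2$ covering numbers at radius $t$ at most $(C/t)^{Ck}$ under every probability measure, and variances at most $Cr$, where $r\ge1/n$. Then the expected supremum of the absolute deviations between empirical and true means is at most

$$C\big\{(rk\log n/n)^{1/2}+k\log n/n\big\}.$$

Let $f$ range over the linear span of $\mathcal F_n$, subject to $|f|\le2B$ and $\|f\|\le r$. The sets $\{T+f(X)\ge0\}$ have VC dimension $O(k_n)$. Hence the functions $\xi\{I(T+f(X)\ge0)-I(T\ge0)\}$ satisfy the covering bound (Van der Vaart and Wellner, 1996, Section 2.6), and (A1) gives the variance bound. With $t_n=(k_n\log n/n)^{1/3}$, we obtain

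$$E\sup_{\|f\|\le r}|\mathbb G_n(f)|\le Cr^2(t_n/r)^{3/2},\qquad r\ge t_n.$$

Apply Markov's inequality on the dyadic shells of radii $2^j(t_n+\eta_n)$, and sum over $j$. Together with (15), this gives $\|\widehat f\|=O_P(t_n+\eta_n)$. The same bound gives (A5) for any $\delta_n=o(n^{-1/6})$ with $\delta_n/(t_n+\eta_n)\to\infty$, and then (B1) holds. □

It remains to prove the two lemmas.

**Lemma 5** *Under (A1) there are finite nonrandom sets $\mathcal F_n'\subset\mathcal F_n$ such that, with probability tending to one, some $\widetilde f\in\mathcal F_n'$ satisfies $M_n(\widetilde f)=M_n(\widehat f)$ and $\|\widetilde f-\widehat f\|\le1/n$.*

**Proof.** Condition on the $X_i$, and let $\mathcal V=\{(f(X_i))_{i\le n}:f\in\mathcal F_n\}$. For each open orthant $\mathcal O\subset\mathbb R^n$, the set $\mathcal O-\mathcal V$ is open and convex, so its boundary has Lebesgue measure zero. Almost surely, $(T_i)_{i\le n}$ avoids all these boundaries.

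Choose $\mathcal O$ according to the signs of $T_i+\widehat f(X_i)$, counting zero as positive. Then $(T_i)$ lies in the closure of $\mathcal O-\mathcal V$, and hence in that set. So $(T_i+g(X_i))_{i\le n}\in\mathcal O$ for some $g\in\mathcal F_n$. The same holds with $g$ replaced by $(1-\lambda)\widehat f+\lambda g$, for every $0<\lambda\le1$.

Take $\lambda$ small, and approximate this function pointwise from the countable subset of Section 2. Since $\mathcal O$ is open and the functions are bounded, we obtain an element of that subset with both required properties. A sufficiently large finite part of the subset contains such an element with probability at least $1-1/n$. □

**Lemma 6** *Assume (A1)–(A5), and let $H$ be as constructed at the start of the Appendix. Order $\mathcal G$, and let $f_s$ and $f_s^\circ$ be the first maximizers in the definitions of $H(s)$ and $H^\circ(s)$. The following statements hold for $|s|<\delta_n$, with constants that do not depend on $\mathcal G$ or $s$.*

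*(a) Equation (6) holds with a Lipschitz distribution function $G_s$ that is concentrated on $J$ and depends only on $(\xi_1,X_1,Z_2,\dots,Z_n)$.*

*(b) Let $\Phi$ be a bounded symmetric function of $Z_1,\dots,Z_n$. Suppose that $\Phi=\Phi^\circ+\xi_1\Gamma(T_1)$, where $\Phi^\circ$ depends only on $Z_2,\dots,Z_n$, and the random function $\Gamma$ depends only on $(\xi_1,X_1,Z_2,\dots,Z_n)$. Suppose also that $|\Phi^\circ|\le C_1$ and $|\Gamma|\le C_2$. Then*

$$\Big|\frac1nE[H'(s)\Phi]+V_nE\big[\{u(f_s^\circ)+s\}\Phi^\circ\big]-E\Big[\xi_1^2w_1p_1(0)\int\Gamma\,dG_s\Big]\Big|\le C(C_1\rho_n+C_2\delta_n).$$

*(c) The oscillation $\Omega$ of $H$ on any interval of length $1/n$ in $(-\delta_n,\delta_n)$ satisfies $E\Omega^3\le C$.*

**Proof.** (a) Put

$$c_f=H^\circ(s)-\sum_{i\ge2}m_s(Z_i,f),\qquad K_f(t)=K\Big(\frac{t+A_sf(X_1)}{1+\kappa s}\Big).$$

Then $\min_fc_f=0$ and $H(s)-H^\circ(s)=\max_f\{\xi_1K_f(T_1)-c_f\}$. Let $G_s^\circ=K_{f_s^\circ}$, and define

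$$G_s=\max_f\Big\{K_f-\frac{c_f}{\xi_1}\Big\}\ \text{ if }\xi_1>0,\qquad G_s=\min_f\Big\{K_f+\frac{c_f}{|\xi_1|}\Big\}\ \text{ if }\xi_1<0,$$

with $G_s=G_s^\circ$ if $\xi_1=0$. Since $|A_sf|\le B(1+2\delta_n/\epsilon)$, each $K_f$ is a Lipschitz distribution function concentrated in the interior of $J$. Thus $G_s$ is Lipschitz and nondecreasing, vanishes to the left of $J$, and equals one to its right. This proves (a). Note also that

$$\xi_1(G_s-G_s^\circ)\ge0.\tag{16}$$

(b) *Step 1: the effect of refitting.* We first show that

$$E\Big[|\xi_1|\int_J|G_s-G_s^\circ|\,p_1\,dt\Big]\le C\delta_n^2.\tag{17}$$

By (16), the left-hand side equals $E[H(s)-H^\circ(s)]-Em_s(Z_1,f_s^\circ)$. We have $H(s)-H^\circ(s)\le m_s(Z_1,f_s)$. Furthermore, $f_s$ is a symmetric function of the sample, and $f_s^\circ$ is independent of $Z_1$. The left-hand side of (17) is therefore at most

$$E\max_{f\in\mathcal G}\frac1n\sum_{i=1}^nm_s(Z_i,f)-\min_{f\in\mathcal G}Em_s(Z,f).$$

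By (5) and (A5), this is at most $C\delta_n^2+2\max_{\mathcal G}|M(A_sf)-M(0)|$. Each $A_sf$ is a linear combination of elements of $\mathcal F_n$ and has norm $O(\delta_n)$. So (2) and (A2) give $|M(A_sf)-M(0)|\le C\delta_n^2$, which proves (17).

*Step 2: moving the observations.* Given all $(\xi_i,X_i)$, the value $H(s)$ is a Lipschitz function, the same for every $s$, of the $n$ variables

$$\frac{T_i+sw(X_i)}{1+\kappa s}.$$

For fixed $s$ these variables have a joint density. By Rademacher's theorem and the chain rule, almost surely

$$H'(s)=\sum_{i=1}^n\frac{w(X_i)-\kappa T_i}{1+\kappa s}\,\frac{\partial H(s)}{\partial T_i},\qquad\frac{\partial H(s)}{\partial T_1}=\xi_1G_s'(T_1).\tag{18}$$

Put $\lambda_s(t)=(w_1-\kappa t)p_1(t)/(1+\kappa s)$. Using symmetry and then integrating out $T_1$, we obtain

$$\frac1nE[H'(s)\Phi]=E\Big[\Phi^\circ\xi_1\int\lambda_s\,dG_s\Big]+E\Big[\xi_1^2\int\Gamma\lambda_s\,dG_s\Big].\tag{19}$$

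By (A1) and Gronwall's inequality, $p_1(t)$ and $p_1(0)$ are within a constant factor of each other on $J$, and both are bounded by a constant. Hence, on $J$,

$$|\lambda_s'(t)|\le Cp_1(t),\qquad|\lambda_s(t)-w_1p_1(0)|\le Cp_1(0)(|t|+|s|).\tag{20}$$

*Step 3: the first term of (19).* Integration by parts gives

$$\int\lambda_s\,d(G_s-G_s^\circ)=-\int_J(G_s-G_s^\circ)\lambda_s'\,dt.$$

By (17) and (20), we may therefore replace $G_s$ by $G_s^\circ$ at a cost of at most $CC_1\delta_n^2$.

Condition on $Z_2,\dots,Z_n$, and write $f=f_s^\circ$ and $g=A_sf$. The measure $dG_s^\circ$ is concentrated within $2b$ of $-g(X_1)$, and $(w+\kappa g)/(1+\kappa s)=w+\kappa f$. With $E_1$ denoting expectation over $Z_1$,

$$
\begin{aligned}
E_1\Big[\xi_1\int\lambda_s\,dG_s^\circ\Big]&=E_1\big[(w+\kappa f)(X_1)\,q(-g(X_1),X_1)\big]+O(b)\\
&=-E_1[a\,(w+\kappa f)\,g]+O(\delta_n^2)\\
&=-E_1[avg]+O(\rho_n)\\
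&=-V_n\{u(f)+s\}+O(\rho_n).
\end{aligned}
$$

The second line uses (A2). The third uses $\|w+\kappa f-v\|\le C(\eta_n+\delta_n)$ and $\|g\|\le C\delta_n$. The fourth uses (A3) and $u(g)=u(f)+s+\kappa su(f)$. The first term of (19) thus equals

$$-V_nE\big[\{u(f_s^\circ)+s\}\Phi^\circ\big]+O(C_1\rho_n).$$

*Step 4: the second term of (19).* By (20), replacing $\lambda_s$ with $w_1p_1(0)$ costs at most

$$CC_2\Big(\delta_n+E\Big[|\xi_1|p_1(0)\int|t|\,dG_s(t)\Big]\Big).$$

A further integration by parts gives

$$\int|t|\,dG_s(t)\le\int_J|G_s-G_s^\circ|\,dt+|g(X_1)|+2b.$$

Use (17), the comparability of $p_1(0)$ and $p_1(t)$, and $E_1|g(X_1)|\le C\delta_n$. The cost is then $O(C_2\delta_n)$, which proves (b).

(c) By (6), $|\Omega-\Omega^\circ|\le L$. Let $\mathcal I$ be the interval. By (18), symmetry and the bound $\int p_1\,dG_s\le C$,

$$E\Omega^3\le\int_{\mathcal I}E\big[|H'(s)|\,\Omega^2\big]ds\le Cn\int_{\mathcal I}E\big[G_s'(T_1)(\Omega^\circ+L)^2\big]ds\le CE(\Omega+2L)^2.$$

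Since $\Omega\le nL$, its third moment is finite, and Hölder's inequality gives $E\Omega^3\le C$. □
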